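\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}

\title{Attaining the LP Bound of the Tightest Path-Based Big-M Coefficients in Polynomial Time for Transmission Expansion Planning on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the existing grid is disconnected, the tightest path-based big-$M$ coefficients for DC transmission expansion planning are NP-hard to compute. Jabbari-Marand and Escobedo recently obtained them in polynomial time for bus pairs that satisfy a connectivity condition and for radial subnetworks of new buses. We show that their linear programming (LP) strength can be attained in polynomial time on every network. Consider the formulation with the tightest path-based coefficient on every corridor, the tightest path-based bound on every bus pair, and the resulting path-based valid inequalities for an explicitly given list of paths. Our algorithm finds polynomially many valid cuts whose LP bound is at least that of this formulation. It does not compute the coefficients, and we prove that the LP value it dominates is itself NP-hard to compute. We also characterize the coefficients on all networks, show that they are the smallest ones valid for all demands and generation limits, and compute them in polynomial time when contracting the existing lines leaves a graph of bounded treewidth.
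\end{abstract}

\section{Introduction}\label{sec1}

Transmission expansion planning (TEP) asks which candidate lines should be built so that a power system can serve its demand at minimum cost. Under the direct-current (DC) approximation, a line in service carries a flow proportional to the difference of the voltage angles at its ends. The standard mixed-integer linear program (MILP) for DC-TEP switches this relation off on unbuilt lines by means of big-$M$ coefficients. The smaller the coefficients, the stronger the linear programming (LP) relaxation.

If two buses are joined by existing lines, a shortest path bounds their angle difference. Otherwise the bound must hold for every way in which investments could join them, and the classical remedy is to solve a longest path problem (LPP) \cite{binato,skolfield}. Jabbari-Marand and Escobedo \cite{JE} replace the longest path by the \emph{longest shortest-path connection} (LSPC). Their main theorem gives the tightest path-based bound for a disconnected pair, provided that the relevant neighbors of the two buses are already joined by existing lines. A second phase handles trees of new buses. General meshed subnetworks are left aside as intractable, and indeed the tightest bound is a longest path when there are no existing lines.

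However, the main purpose of tight coefficients is to give a strong relaxation, and we show that this can be achieved without knowing them. Our contributions are the following.
\begin{enumerate}
\item We characterize the tightest path-based bounds with no condition on the existing grid. They are simultaneously valid, even for plans that leave islands, and no smaller value is valid for all demands and generation limits (Theorem~\ref{thm:tight}). They can be computed in polynomial time when contracting the existing lines leaves bounded treewidth between the two buses (Proposition~\ref{prop:tw}). The cases treated in \cite{JE} have treewidth at most two.
\item Our main result applies to every network. In polynomial time we find valid cuts whose LP bound is at least that obtained by imposing all the tightest bounds, together with the path-based inequalities of any explicitly given list of paths (Theorems~\ref{thm:sep} and~\ref{thm:main}). Computing the latter LP bound exactly is NP-hard (Proposition~\ref{prop:hard}). The improvement can be almost the whole integrality gap, even where LSPC applies (Example~\ref{ex:gap}).
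\item The running time in the main result relies on the ellipsoid method. We also give an explicit linear system of size polynomial in the input and $1/\varepsilon$ that enforces the big-$M$ constraints with coefficients at most $1+\varepsilon$ times the tightest (Proposition~\ref{prop:static}).
\end{enumerate}

Section~\ref{sec2} states the model and reviews earlier work. Section~\ref{sec3} identifies the tightest bounds and the relaxation they define. Section~\ref{sec4} develops the algorithm, and Section~\ref{sec5} concludes. The three propositions are proved in the appendices.

\section{Modeling framework and background}\label{sec2}

We use the model of \cite{JE}, in which each corridor holds one existing line or one candidate line.

\subsection{Notation overview}

\begin{tabular}{ll}
$\mathcal B$ & Buses; $n=|\mathcal B|$\\
$\Omega^0,\ \Omega^1$ & Existing and candidate lines; $\Omega=\Omega^0\cup\Omega^1$ and $m=|\Omega|$\\
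$G^0,\ G$ & Initial network $(\mathcal B,\Omega^0)$ and expansion network $(\mathcal B,\Omega)$\\
$x_e,\ \overline P_e$ & Reactance and capacity of line $e$, both positive\\
$w_e,\ \gamma$ & Weight $w_e=x_e\overline P_e$ and total weight $\gamma=\sum_{e\in\Omega}w_e$\\
$d_u,\ \overline g_u$ & Demand and generation limit at bus $u$\\
$c_e,\ c_u$ & Investment cost and (scaled) generation cost\\
$y_e,\ P_e$ & Status and flow variables of line $e$, with $y_e\equiv1$ for $e\in\Omega^0$\\
$g_u,\ \theta_u$ & Generation and angle variables of bus $u$
\end{tabular}

\medskip\noindent
All data are rational. We assume that $G$ is connected, since its components are independent problems. Nothing is assumed about $G^0$. Paths are simple, whereas walks may repeat buses and lines. For $F\subseteq\Omega^1$, let $\dist_F$ denote the $w$-distance in $G_F=(\mathcal B,\Omega^0\cup F)$.

\subsection{MILP disjunctive formulation of DC-TEP}

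With each line given an arbitrary orientation, the formulation is
\begin{subequations}\label{eq:tep}
\begin{align}
\min\ &\sum_{e\in\Omega^1}c_ey_e+\sum_{u\in\mathcal B}c_ug_u\label{eq:obj}\\
&\sum_{e\text{ into }u}P_e-\sum_{e\text{ out of }u}P_e+g_u=d_u&&\forall u\in\mathcal B\label{eq:kcl}\\
&|P_e|\le\overline P_ey_e&&\forall e\in\Omega\label{eq:cap}\\
&0\le g_u\le\overline g_u&&\forall u\in\mathcal B\label{eq:gen}\\
&|x_eP_e-(\theta_u-\theta_v)|\le M_e(1-y_e)&&\forall e=(u,v)\in\Omega\label{eq:bigM}\\
&y_e\in\{0,1\}&&\forall e\in\Omega^1.
\end{align}
\end{subequations}
For existing lines, \eqref{eq:bigM} is an equation and $M_e$ plays no role.

Let $\mathcal X$ be the polytope of points $\xi=(y,P,g)$ that satisfy \eqref{eq:kcl}--\eqref{eq:gen} and $0\le y\le1$, and let $c(\xi)$ be the cost \eqref{eq:obj}. A point of $\mathcal X$ is \emph{physical} if $y$ is binary and some $\theta$ satisfies $x_eP_e=\theta_u-\theta_v$ on every line with $y_e=1$. A system of constraints is \emph{valid} if every physical point extends to a solution of it. The definition must leave the choice of angles free, because the angles of an island can be shifted by any constant.

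\subsection{Review of formulation improvement approaches}

A line $e=(u,v)$ in service satisfies $|\theta_u-\theta_v|\le w_e$, and path-based bounds come from adding these inequalities. Tsamasphyrou et al.\ \cite{tsam} use $M_e=\gamma$. Binato et al.\ \cite{binato} use a shortest path in $G^0$ if there is one, and a longest path in $G$ otherwise. Neumann and Brown \cite{neumann} study the graph whose vertices are the components of $G^0$, and fall back on $\gamma$ for lines between components. Skolfield et al.\ \cite{skolfield} strengthen a given pair bound by path-based valid inequalities (VIs), which become stronger when initialized with the LSPC bounds \cite{JE}.

Two lines of work on transmission switching are also relevant. The first is polyhedral. Kocuk et al.\ \cite{kocuk} describe the convex hull associated with a single cycle in the flow and status variables, and separate its inequalities for a given cycle. Jabbari-Marand and Escobedo \cite{JEfacets} relate these inequalities to pairs of paths and derive two-path inequalities in the angle variables, with $\gamma$ as the fallback bound. Our cuts are inequalities of Kocuk et al., extended from cycles to closed walks. What is new is that they imply all the tightest path-based constraints, and that enough of them can be found in polynomial time over the whole network.

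The second line of work lets the coefficients depend on demands or costs \cite{pineda}. Fattahi et al.\ \cite{fattahi} prove that the best coefficients for given operating data are NP-hard to approximate within any constant factor. We claim no dominance over data-dependent coefficients or over the two-path inequalities of \cite{JEfacets}.

\section{Importance of the longest connection}\label{sec3}

We first extend the shortest-path connections of \cite{JE} to arbitrary networks. Each line gives two opposite \emph{arcs}, and $\bar a$ denotes the reverse of arc $a$. Both arcs of line $e$ have $w_a=w_e$ and $z_a=1-y_e$. For a walk $W$, expressions such as $w(W)$ and $z(W)$ denote sums over its arcs, counted with multiplicity.

\begin{definition}\label{def:conn}
A \emph{zone} is a component of $G^0$, possibly a single bus. A \emph{connection} is a path of $G$ whose buses in each visited zone are consecutive and form a shortest path of $G^0$. Let $\Lambda_{ij}$ be the largest weight of a connection from $i$ to $j$. For $e=(u,v)\in\Omega^1$, let $M^*_e$ be the largest weight of a connection from $u$ to $v$ that avoids $e$, or $0$ if there is none.
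\end{definition}

\begin{lemma}\label{lem:short}
Let $A$ be a set of arcs that contains both arcs of every existing line. If $A$ contains a walk from $i$ to $j$, then it contains a connection from $i$ to $j$, and one can be found in polynomial time.
\end{lemma}
\begin{proof}
Contract the zones and find a directed path from the zone of $i$ to the zone of $j$. In each zone on this path, join the entry bus to the exit bus by a shortest path of $G^0$.
\end{proof}

For a list $\mathcal P$ of paths of $G$, the \emph{tight system} is
\begin{subequations}\label{eq:T}
\begin{align}
&\text{\eqref{eq:bigM} holds with }M_e=M_e^*\text{ for }e\in\Omega^1,\label{eq:T1}\\
&|\theta_i-\theta_j|\le\Lambda_{ij}&&\forall i,j\in\mathcal B,\label{eq:T2}\\
&|\theta_i-\theta_j|\le w(\rho)+\big(\Lambda_{ij}-w(\rho)\big)^+z(\rho)&&\forall\rho\in\mathcal P\text{ with ends }i,j.\label{eq:T3}
\end{align}
\end{subequations}
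Constraints \eqref{eq:T3} are the VIs of \cite{skolfield} initialized with $\Lambda_{ij}$. The positive part accounts for the validity condition noted in \cite{JE}. If $w(\rho)\ge\Lambda_{ij}$ or $z(\rho)\ge1$, then \eqref{eq:T3} follows from \eqref{eq:T2}.

\begin{theorem}\label{thm:tight}
The following statements hold for every network.
\begin{enumerate}
\item[(a)] $\Lambda_{ij}=\max\{\dist_F(i,j):F\subseteq\Omega^1,\ \dist_F(i,j)<\infty\}$ for all $i,j\in\mathcal B$.
\item[(b)] The tight system is valid for every $\mathcal P$.
\item[(c)] If any $M_e^*$ in \eqref{eq:T1} or any $\Lambda_{ij}$ in \eqref{eq:T2} is replaced by a smaller nonnegative number, then the system is invalid for some demands and generation limits, however large the other coefficients are made.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $\dist_F(i,j)$ is finite, Lemma~\ref{lem:short} gives a connection in $G_F$, so $\dist_F(i,j)\le\Lambda_{ij}$. Conversely, let $F$ consist of the candidate lines of a connection $Q$ from $i$ to $j$. Each of them is a bridge of $G_F$ that separates $i$ from $j$, and $Q$ is shortest within each zone. Hence $\dist_F(i,j)=w(Q)$.

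(b) Take a physical point, its angles $\theta$, and its set $F$ of built lines. We join islands as in \cite[Proposition 3.1]{kocuk}. While $G_F$ is disconnected, choose a candidate line between two components, shift the angles of one component until the ends of this line have equal angles, and add the line to $F$. The vector $y$ is not changed.

At the end $G_F$ is connected, and on each of its lines the angle difference is at most the weight. Part (a) now gives \eqref{eq:T2}. An unbuilt line $e$ either was added to $F$ and has angle difference zero, or has its ends joined by a connection in $G_F$ that avoids $e$. This gives \eqref{eq:T1}. Finally, \eqref{eq:T3} follows by summing along $\rho$ if $z(\rho)=0$, and from \eqref{eq:T2} if $z(\rho)\ge1$.

(c) Let $Q$ be a connection, from $i$ to $j$, that attains the coefficient in question. Build exactly the set $F$ of its candidate lines. Put $\theta_u=\dist_F(u,j)$ on the component of $j$ in $G_F$ and $\theta_u=0$ elsewhere. The flows $(\theta_u-\theta_v)/x_{uv}$ on the lines of $G_F$ respect the capacities. Let $g_u=\overline g_u$ and $d_u$ be the positive and negative parts of the net outflow at $u$. The resulting point is physical, and any angles compatible with its flows satisfy $\theta_i-\theta_j=w(Q)$. In the case of $M_e^*$ we also have $y_e=P_e=0$. A smaller coefficient therefore excludes this point.
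\end{proof}

Part (a) identifies $\Lambda_{ij}$ as the tightest path-based bound in the sense of \cite{JE}. To compute it, let $\Gamma$ be the simple graph whose vertices are the zones, with two zones adjacent if a candidate line joins them. Let $\Gamma_{ij}$ be the union of the paths of $\Gamma$ between the zones of $i$ and $j$.

\begin{proposition}\label{prop:tw}
Fix $k$. If $\Gamma_{ij}$ has treewidth at most $k$, then $\Lambda_{ij}$ can be computed in polynomial time, and so can $M_e^*$ when $e=(i,j)\in\Omega^1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Under the hypothesis of \cite[Theorem 1]{JE}, the interior buses of any connection from $i$ to $j$ lie in one zone. The paths that make up $\Gamma_{ij}$ then have at most two edges, so its treewidth is at most two. For a connected grid with expansion trees attached at their roots, $\Gamma$ is a tree. Proposition~\ref{prop:tw} thus covers both phases of LSPC.

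For general networks, our benchmark is the LP value
\[
v^*(\mathcal P)=\min\{c(\xi):\xi\in\mathcal X,\ (\xi,\theta)\text{ satisfies \eqref{eq:T}}\},
\]
where an infeasible LP has value $+\infty$. Larger coefficients only weaken \eqref{eq:T}. By Theorem~\ref{thm:tight}(c), no big-$M$ coefficients and pair bounds that are valid for all demands and generation limits can give a better value with the same list of paths. This benchmark is hard to evaluate.

\begin{proposition}\label{prop:hard}
It is NP-hard to decide whether $v^*(\emptyset)=0$, even if all costs are $0$ or $1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Proposition~\ref{prop:hard} does not rule out computing a bound that lies between $v^*(\mathcal P)$ and the MILP optimum. The next section does so.

\section{The balanced-angle connection algorithm}\label{sec4}

To verify a constraint of \eqref{eq:T} at a given point, a sufficiently long connection is enough; a longest one is not needed. The balanced-angle connection (BAC) algorithm takes a point $\xi\in\mathcal X$. Phase~I chooses angles for it. Phase~II uses graph searches to find, for each constraint, either a sufficiently long connection or a valid inequality that $\xi$ violates.

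For an arc $a=(u,v)$ of line $e$, let $f_a=x_eP_e$ if $a$ has the orientation of $e$, and $f_a=-x_eP_e$ otherwise. Put
\[
b_a=f_a+w_az_a,\qquad \theta(a)=\theta_u-\theta_v.
\]
The sum $\theta(W)$ depends only on the ends of the walk $W$. Since \eqref{eq:cap} reads $|f_a|\le w_a(1-z_a)$, every point of $\mathcal X$ satisfies
\begin{equation}\label{eq:b}
|b_a|\le w_a,\qquad b_a+b_{\bar a}=2w_az_a.
\end{equation}

\begin{lemma}\label{lem:walk}
Let $Q$ and $R$ be walks with the same first bus and the same last bus, and let $w(Q)\ge w(R)$. Every physical point satisfies the linear \emph{walk inequality}
\begin{equation}\label{eq:walk}
b(Q)-w(R)\le\big(w(Q)-w(R)\big)\big(z(Q)+z(R)\big).
\end{equation}
In particular, taking $R$ to have no arcs, every closed walk $C$ gives
\begin{equation}\label{eq:cycle}
b(C)\le w(C)\,z(C).
\end{equation}
\end{lemma}
\begin{proof}
If $z(Q)+z(R)=0$, then $b(Q)=\theta(Q)=\theta(R)\le w(R)$. Otherwise $z(Q)+z(R)\ge1$, and \eqref{eq:walk} follows from $b(Q)\le w(Q)$.
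\end{proof}

When $Q$ and $R$ together form a simple cycle, \eqref{eq:walk} is inequality (12) of \cite{kocuk} with $S=Q$.

\subsection{BAC Phase I: Balancing the angles}

\begin{definition}\label{def:bal}
Given $\xi\in\mathcal X$, angles $\theta$ and $\mu\ge0$, let
\[
A_\mu=\{a:\ b_a-\theta(a)\ge\mu z_a\}.
\]
The angles are \emph{balanced} if
\begin{enumerate}
\item[(i)] $\theta(a)=f_a$ whenever $z_a=0$, and
\item[(ii)] for every $\mu\ge0$, both ends of each arc of $A_\mu$ lie in the same strongly connected component of $(\mathcal B,A_\mu)$.
\end{enumerate}
\end{definition}

By (i), each $A_\mu$ contains all arcs with $z_a=0$. Hence Lemma~\ref{lem:short} applies to $A_\mu$, and its strongly connected components are unions of zones.

Condition (ii) is a ratio version of the max-balancing of Schneider and Schneider \cite{schneider}; see also \cite{young}. Algorithm~\ref{alg:I} follows their method of contracting optimal cycles. It maintains a partition of the buses, and calls an arc \emph{external} if its ends lie in different parts.

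\begin{algorithm}[ht]
\caption{BAC Phase I}\label{alg:I}
\begin{algorithmic}[1]
\State Choose $\theta$ with $\theta(a)=f_a$ on a spanning forest of the lines with $z=0$.
\State If some line with $z=0$ has $\theta(a)\ne f_a$, \Return its fundamental cycle.
\State Partition $\mathcal B$ into the components of the forest.
\While{there is more than one part}
\State Form the digraph of external arcs with each part contracted.
\State Find a directed cycle $C$ in it that maximizes $\lambda=(b(C)-\theta(C))/z(C)$.
\State Let $\pi(K)$ be the distance from part $K$ to a fixed part, for lengths $\lambda z_a-b_a+\theta(a)$.
\State Subtract $\pi(K)$ from the angles in each part $K$, and merge the parts on $C$.
\EndWhile
\State \Return $\theta$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bal}
For rational $\xi\in\mathcal X$, Phase~I returns in polynomial time either balanced angles or a cycle $C$ that, suitably oriented, has $z(C)=0$ and violates \eqref{eq:cycle}.
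\end{lemma}
\begin{proof}
A cycle returned in line 2 has $z(C)=0$ and $b(C)=f(C)\ne0$, so one of its orientations violates \eqref{eq:cycle}. Otherwise (i) holds after line 2. The value $\theta(a)$ never changes once both ends of $a$ lie in one part, so (i) persists.

Each external arc has $z_a>0$. Call $r_a=(b_a-\theta(a))/z_a$ its ratio. The contracted digraph is strongly connected because $G$ is connected. Two opposite arcs form a cycle of ratio $w_a$, so $\lambda>0$. By the maximality of $\lambda$, the lengths in line 7 have no negative cycle. For an arc $a$ from part $K$ to part $K'$ we have
\[
\pi(K)-\pi(K')\le\lambda z_a-b_a+\theta(a).
\]
After the shift, every external arc therefore has $r_a\le\lambda$. The shift does not change $\theta(C)$, so all arcs of $C$ have $r_a=\lambda$.

The ratio of a cycle is a weighted average of the ratios of its arcs. Hence $\lambda$ does not increase from one round to the next. By induction, after a round with value $\lambda$, each part is strongly connected by arcs of $A_\lambda$ that lie inside it. These arcs remain in $A_\lambda$ from then on.

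Now let $a\in A_\mu$ for the final angles. If its ends lie in one initial part, they are joined in both directions by arcs with $z=0$. Otherwise $a$ ceased to be external in a round with value $\lambda\ge r_a\ge\mu$, and its ends are strongly connected in $A_\lambda\subseteq A_\mu$. This proves (ii).

There are at most $n-1$ rounds. A maximum ratio cycle with positive denominators can be found in polynomial time \cite{megiddo}, as can the distances $\pi$. To bound the numbers, let $D$ be a common denominator of all $f_a$, $b_a$ and $z_a$. A round multiplies the common denominator of $\theta$ and $b$ by at most the integer $Dz(C)\le nD$. It multiplies $\max\{\|\theta\|_\infty,\gamma\}$ by at most a polynomial in $n$ and $D$. All encoding lengths thus remain polynomial.
\end{proof}

\subsection{BAC Phase II: Finding a long connection or a cut}

\begin{theorem}\label{thm:sep}
Given any network, a list $\mathcal P$ of paths and a rational point $\xi\in\mathcal X$, one can find in polynomial time either
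\begin{enumerate}
\item[(a)] a walk inequality violated by $\xi$, in which $Q$ and $R$ have at most $n$ arcs each, or
\item[(b)] angles $\theta$ such that $(\xi,\theta)$ satisfies the whole tight system \eqref{eq:T}.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bal} we may assume that balanced angles $\theta$ have been found. Phase~II, described in the steps below, tests at most one walk inequality for each candidate line and each path of $\mathcal P$. Each test is constructed by graph searches. If a test fails, we have outcome (a). We show that (b) holds if all tests pass.

\smallskip
\textbf{Step 1: Big-$M$ constraints.} Lines with $z=0$ satisfy \eqref{eq:T1} by (i), and so does any line with $f_a=\theta(a)$. Every other line $e$ has an arc $a=(u,v)$ with $z_a>0$ and $f_a>\theta(a)$. Put
\[
\mu=w_a+\frac{f_a-\theta(a)}{z_a}>w_a.
\]
Then $b_a-\theta(a)=\mu z_a$, so $a\in A_\mu$. By \eqref{eq:b}, $b_{\bar a}-\theta(\bar a)=(2w_a-\mu)z_a<\mu z_a$, so $\bar a\notin A_\mu$.

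Condition (ii) and Lemma~\ref{lem:short} give a connection $Q$ from $v$ to $u$ in $A_\mu$. It avoids $e$, because $\bar a\notin A_\mu$ and a path that ends at $u$ cannot use $a$. Test \eqref{eq:cycle} for the cycle $C$ formed by $a$ and $Q$. All arcs of $C$ lie in $A_\mu$ and $\theta(C)=0$, so
\begin{equation}\label{eq:heavycycle}
b(C)\ge\mu z(C),\qquad z(C)>0.
\end{equation}
If the test passes, then $w(C)\ge\mu$. Hence $M_e^*\ge w(Q)\ge\mu-w_a$, and
\[
|f_a-\theta(a)|=(\mu-w_a)z_a\le M_e^*z_a.
\]

\textbf{Step 2: Pair bounds.} By \eqref{eq:b}, at least one arc of each line lies in $A_0$. Since $G$ is connected, (ii) shows that $(\mathcal B,A_0)$ is strongly connected. For any $i,j$, take a connection $Q$ from $i$ to $j$ in $A_0$. Then
\[
\theta_i-\theta_j=\theta(Q)\le b(Q)\le w(Q)\le\Lambda_{ij}.
\]
Exchanging $i$ and $j$ gives \eqref{eq:T2}. No test is needed.

\smallskip
\textbf{Step 3: Path-based VIs.} Direct $\rho\in\mathcal P$ from $i$ to $j$ so that $\theta(\rho)\ge0$. If $\theta(\rho)\le w(\rho)$, then \eqref{eq:T3} holds, so assume $\theta(\rho)>w(\rho)$. By (i), any walk $W$ with $z(W)=0$ has $\theta(W)\le w(W)$. Thus $z(\rho)>0$, and we may define
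\[
\mu=\frac{\theta(\rho)-w(\rho)}{z(\rho)}>0,\qquad h(W)=\theta(W)-w(W)-\mu z(W).
\]
Then $h(\rho)=0$. To prove \eqref{eq:T3}, it suffices to find a connection from $i$ to $j$ of weight at least $w(\rho)+\mu$.

Split $\rho$ as follows. Let $\rho_1$ run from $i$ to the \emph{last} bus of $\rho$ in the strongly connected component of $(\mathcal B,A_\mu)$ that contains $i$. If this bus is not $j$, let $a_1$ be the next arc and repeat from the head of $a_1$. We obtain
\[
\rho=\langle\rho_1,a_1,\rho_2,\dots,a_{k-1},\rho_k\rangle,
\]
where both ends of $\rho_t$ lie in a component $K_t$, and $K_1,\dots,K_k$ are distinct. A piece $\rho_t$ may have no arcs, and its interior may leave $K_t$.

The arc $a_t$ joins different components, so $\bar a_t\notin A_\mu$ by (ii). With \eqref{eq:b}, this gives $\theta(a_t)<\mu z_{a_t}-b_{\bar a_t}\le\mu z_{a_t}+w_{a_t}$, that is,
\begin{equation}\label{eq:link}
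h(a_t)<0.
\end{equation}
If $k>1$, some piece $\rho_s$ must therefore have $h(\rho_s)>0$, which forces $z(\rho_s)>0$. If $k=1$, take $\rho_s=\rho$. In both cases,
\begin{equation}\label{eq:piece}
h(\rho_s)\ge0,\qquad z(\rho_s)>0.
\end{equation}

For each $t$, let $Q_t$ be a connection in $A_\mu$ with the same first and last bus as $\rho_t$. It stays in $K_t$ and satisfies
\begin{equation}\label{eq:Qt}
w(Q_t)\ge b(Q_t)\ge\theta(\rho_t)+\mu z(Q_t)\ge\theta(\rho_t).
\end{equation}
Put $\Delta=w(Q_s)-w(\rho_s)$ and $\zeta=z(Q_s)+z(\rho_s)$. By \eqref{eq:piece} and \eqref{eq:Qt},
\[
\Delta\ge b(Q_s)-w(\rho_s)\ge\mu\zeta>0.
\]
So $(Q_s,\rho_s)$ defines a walk inequality, and we test it. If it passes, then $b(Q_s)-w(\rho_s)\le\Delta\zeta$. This implies $\Delta\ge\mu$ and
\[
w(Q_s)-b(Q_s)\ge\max\{0,\Delta(1-\zeta)\}\ge\mu(1-\zeta).
\]
Adding the middle inequality of \eqref{eq:Qt} yields
\begin{equation}\label{eq:gain}
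w(Q_s)\ge\theta(\rho_s)+\mu-\mu z(\rho_s).
\end{equation}

The sets $K_t$ are disjoint unions of zones, so $Q=\langle Q_1,a_1,\dots,a_{k-1},Q_k\rangle$ is a connection from $i$ to $j$. Summing \eqref{eq:gain}, inequality \eqref{eq:Qt} for $t\ne s$, and \eqref{eq:link}, we obtain
\[
w(Q)\ge\theta(\rho)+\mu-\mu\Big(z(\rho_s)+\sum_{t<k}z_{a_t}\Big)\ge\theta(\rho)+\mu-\mu z(\rho)=w(\rho)+\mu,
\]
as required.
\end{proof}

In particular, a point of $\mathcal X$ that satisfies all walk inequalities extends to a solution of \eqref{eq:T} with $\mathcal P$ the set of all paths. The converse fails even for one new bus attached to a connected grid.

\begin{example}\label{ex:gap}
Let $\kappa>3$. Bus 1 has a free generator of capacity $3/2$, and the new bus 4 has demand $3/2$. The lines are as follows.
\begin{center}
\begin{tabular}{lccccc}
Line&$(1,2)$&$(1,3)$&$(1,4)$&$(2,4)$&$(3,4)$\\\hline
Reactance&1&1&1&$\kappa$&1\\
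Capacity&1&$\kappa$&1&1&$1/2$\\
Cost&existing&existing&0&0&1
\end{tabular}
\end{center}
Take $(y_{14},y_{24},y_{34})=(1,\frac12,0)$, $P_{14}=1$, $P_{12}=P_{24}=\frac12$, $P_{13}=P_{34}=0$ and $\theta=(1,\frac12,1,0)$. This point satisfies \eqref{eq:T1}, since $M_{24}^*=\kappa+\frac32$ and $M_{34}^*=2\kappa+1$. On every line except $(3,4)$ the angle difference is at most the weight. These lines connect all buses, and $z_{34}=1$. Hence \eqref{eq:T2} and \eqref{eq:T3} also hold, and $v^*(\mathcal P)=0$ for every $\mathcal P$.

Step 1, applied to the arc $(2,4)$, finds the cycle $2\to4\to1\to2$ and the violated inequality
\[
P_{12}+\kappa P_{24}-P_{14}\le2z_{24}+(\kappa+1)z_{14}.
\]
On $\mathcal X$ we have $P_{12}=P_{24}$, $z_{14}\le1-P_{14}$ and $z_{24}\le1-P_{24}$. The cut thus implies $(\kappa+3)P_{24}+\kappa P_{14}\le\kappa+3$. Since $P_{14}\le1$, it follows that $P_{14}+P_{24}\le1+3/(\kappa+3)$, and so
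\[
y_{34}\ge2P_{34}\ge1-\frac{6}{\kappa+3}>0.
\]
The MILP optimum is $1$, attained by building $(1,4)$ and $(3,4)$. One cut therefore raises the LP bound from $0$ to a value that tends to the optimum as $\kappa$ grows.
\end{example}

\subsection{From cuts to the LP bound}

For a set $\mathcal C$ of walk inequalities, let $v(\mathcal C)=\min\{c(\xi):\xi\in\mathcal X,\ \xi\text{ satisfies }\mathcal C\}$. BAC is not an exact separation routine, since it may accept a point that violates an untested walk inequality. We handle this by the round-or-cut use of the ellipsoid method, as in Carr et al.\ \cite{carr}.

\begin{theorem}\label{thm:main}
For every DC-TEP instance and every explicitly given list $\mathcal P$ of paths, one can find in polynomial time a set $\mathcal C$ of walk inequalities with
\[
v(\mathcal C)\ge v^*(\mathcal P).
\]
Consequently, \eqref{eq:tep} with $M_e=\gamma$ and the cuts $\mathcal C$ is an exact formulation of DC-TEP whose LP bound is at least $v^*(\mathcal P)$. If the weights are integers, the same holds with $\mathcal P$ the set of all paths of $G$, in time polynomial in the size of the instance and $\gamma$.
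\end{theorem}
\begin{proof}
We use the following result \cite[Theorem 6.4.1]{GLS}. There is a deterministic algorithm that, given the dimension of a rational polyhedron, a bound on the encoding length of each of its defining inequalities, and a strong separation oracle, finds a point of the polyhedron or declares it empty in oracle-polynomial time.

Every constraint of \eqref{eq:T}, and every cut that BAC can return, has encoding length polynomial in the size of the instance. We can therefore compute a polynomially bounded $L$ such that $v^*(\mathcal P)$ and $v(\mathcal C)$, for any set $\mathcal C$ of such cuts, are either $+\infty$ or rationals with absolute value and denominator less than $2^L$.

Fix a rational $\tau$ and run the above algorithm, with an encoding bound that covers $\mathcal X$, the inequality $c(\xi)\le\tau$, and all possible cuts. Answer a query $\xi$ as follows. If $\xi$ violates a constraint of $\mathcal X$ or $c(\xi)\le\tau$, return that constraint. Otherwise apply Theorem~\ref{thm:sep}. In outcome (a), return the cut and record it in $\mathcal C_\tau$. In outcome (b), interrupt the run; we then know that $v^*(\mathcal P)\le\tau$.

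All answers given are correct for the empty polyhedron. Hence the run takes polynomial time and, unless interrupted, ends by declaring emptiness. The same answers are also correct for the polyhedron
\[
\{\xi\in\mathcal X:\ c(\xi)\le\tau,\ \xi\text{ satisfies }\mathcal C_\tau\},
\]
which obeys the same encoding bound. So if the run is not interrupted, this polyhedron is empty. In polynomial time we thus either learn that $v^*(\mathcal P)\le\tau$ or obtain $\mathcal C_\tau$ with $v(\mathcal C_\tau)>\tau$.

Start with $\tau=2^L$. If we obtain $\mathcal C_\tau$, then $v(\mathcal C_\tau)=+\infty$ and we are done. Otherwise put $\tau^+=2^L$, $\tau^-=-2^L$ and $\mathcal C=\emptyset$. Bisect the interval, maintaining $v^*(\mathcal P)\le\tau^+$ and $v(\mathcal C)>\tau^-$. After $O(L)$ steps we have $\tau^+-\tau^-<2^{-2L}$, so $v(\mathcal C)>v^*(\mathcal P)-2^{-2L}$. The bound on the denominators gives $v(\mathcal C)\ge v^*(\mathcal P)$. The formulation is exact by Lemma~\ref{lem:walk}, Theorem~\ref{thm:tight}(b) and $\gamma\ge M_e^*$.

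For the last statement, build a new list at each query. For each pair $i,j$ and each integer $t\le\gamma$, include a path from $i$ to $j$ that minimizes $z$ among those of weight at most $t$, if there is one. Dynamic programming over $t$ finds these paths, because deleting cycles from a walk increases neither $w$ nor $z$. Suppose that BAC returns angles for this list. Constraint \eqref{eq:T3} for an arbitrary path $\rho$ follows from \eqref{eq:T2} unless $w(\rho)<\Lambda_{ij}$ and $z(\rho)<1$. In that range its right-hand side equals
\[
\Lambda_{ij}-\big(\Lambda_{ij}-w(\rho)\big)\big(1-z(\rho)\big),
\]
which is increasing in $w(\rho)$ and $z(\rho)$. It then follows from the constraint of the listed path with $t=w(\rho)$. So the angles satisfy \eqref{eq:T3} for all paths, and the argument above applies.
\end{proof}

The proof is unchanged if rational linear constraints on $(y,P,g)$ are added to $\mathcal X$. The guarantee is therefore available with budget constraints and at every node of a branch-and-bound tree. One may also simply alternate between solving the LP and calling BAC. This loop stops, since there are finitely many possible cuts, and its final value is at least $v^*(\mathcal P)$. We do not prove a polynomial bound on its number of rounds.

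Cut generation can be avoided altogether if one drops \eqref{eq:T3} and allows a small loss in \eqref{eq:T1}. Let $w_{\min}$ be the smallest line weight.

\begin{proposition}\label{prop:static}
For every network and rational $\varepsilon\in(0,1]$, one can construct a valid linear system in $(y,P)$ and auxiliary continuous variables, in time polynomial in the input size and $1/\varepsilon$, with the following properties. It has $O(m^2n\varepsilon^{-2}\log(2\gamma/w_{\min}))$ variables and constraints, and it does not depend on demands, generation limits or costs. Every $\xi\in\mathcal X$ that extends to a solution admits angles satisfying \eqref{eq:T2} and \eqref{eq:bigM} with $M_e=(1+\varepsilon)M_e^*$.
\end{proposition}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\section{Conclusion}\label{sec5}

The tightest path-based bounds for DC-TEP are the weights of longest connections. They can be computed in polynomial time when the graph of zones has bounded treewidth, which extends the LSPC algorithm. On arbitrary networks they are NP-hard to compute, and so is the LP value they define. Nevertheless, a valid formulation with at least that LP value can always be built in polynomial time, including the path-based VIs of a given list. We have not tested BAC computationally. It remains open whether the VIs of all paths can be covered in polynomial time for weights written in binary, and whether Proposition~\ref{prop:static} has a polynomial-time counterpart with $\varepsilon=0$.

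\section*{Data availability}
No data were used in this work.

\appendix

\section{Proof of Proposition~\ref{prop:tw}}\label{appA}

If $i$ and $j$ lie in one zone, then $\Lambda_{ij}=\dist_\emptyset(i,j)$. Otherwise $\Gamma_{ij}$ is the union of the blocks of $\Gamma$ between their zones. It is an induced subgraph and can be found in polynomial time. Discard all other zones.

Assign a state to each zone $Z$. The state is either \emph{unused} or a triple $(a^-,a^+,\ell)$, where $a^-$ is an arc entering $Z$ from another zone, $a^+$ is an arc leaving $Z$ for another zone, and $\ell\in\{1,\dots,n\}$. The zone of $i$ must be used, and its $a^-$ is a dummy arc with head $i$. The zone of $j$ must be used, and its $a^+$ is a dummy arc with tail $j$ and weight zero. A used zone has value
\[
\dist_\emptyset(\operatorname{head}a^-,\operatorname{tail}a^+)+w_{a^+},
\]
and an unused zone has value zero. For each arc $a$ from a zone $Z$ to another zone $Z'$, require that $a$ is the exit arc of $Z$ if and only if it is the entry arc of $Z'$. In that case, also require $\ell(Z')=\ell(Z)+1$.

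The first requirement makes the used zones form a path from the zone of $i$ to the zone of $j$, together with disjoint cycles. The counters exclude the cycles, as in \cite{MTZ}. Conversely, each connection gives a feasible assignment whose total value is its weight. The maximum total value is therefore $\Lambda_{ij}$.

Each zone has $q=O(nm^2)$ states, and each requirement involves two adjacent zones. For fixed $k$, a tree decomposition of width at most $k$ can be found in linear time \cite{bodlaender}. Charge each value and each requirement to one bag containing its zones. Working from the leaves, store for each of the at most $q^{k+1}$ assignments to a bag the best total value charged in its subtree. This standard dynamic program takes polynomial time.

For $M_e^*$, delete $e$ first. If its ends become disconnected, then $M_e^*=0$. Otherwise apply the same method, noting that the deletion does not increase the treewidth of $\Gamma_{ij}$.\qed

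\section{Proof of Proposition~\ref{prop:hard}}\label{appB}

We reduce from the NP-complete problem of deciding whether a graph $H$ has a Hamiltonian path between given vertices $s$ and $t$ \cite{GJ}. Let $H$ have $k+1\ge5$ vertices. We may assume that $s$ and $t$ are not adjacent, since such a path cannot use the edge $st$. We may also assume that $H+st$ is 2-connected, since otherwise the answer is no.

All lines are candidates, so every path is a connection. The edges of $H$ have reactance, capacity and cost $1$. Add a bus $r$ and three lines of cost zero:
\begin{itemize}
\item $(r,s)$ with reactance $1$ and capacity $1$;
\item $(r,t)$ with reactance $2$ and capacity $1$;
\item $e=(s,t)$ with reactance $1+k/2$ and capacity $2$.
\end{itemize}
The only generator is at $r$, with limit $2$ and cost zero. The only demand is $d_t=2$. The path $s,r,t$ has weight $3<k$, so $M_e^*\ge k$ if and only if $H$ has a Hamiltonian path from $s$ to $t$.

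A solution of cost zero has $y=0$ on $H$. It must then have $P_{rs}=P_{rt}=P_e=1$, and hence $y_{rs}=y_{rt}=1$, $y_e\ge\frac12$ and $\theta_s-\theta_t=1$. Constraint \eqref{eq:T1} for $e$ gives $k/2\le M_e^*/2$.

Conversely, suppose that $M_e^*\ge k$. Take these flows and statuses with $y_e=\frac12$, and put $\theta_r=2$, $\theta_s=1$ and all other angles equal to zero. The three added lines satisfy \eqref{eq:T1}. Each edge of $H$ has angle difference at most $1$ and lies on a cycle of $G$, so it also satisfies \eqref{eq:T1}. On every line the angle difference is at most the weight, which gives \eqref{eq:T2}. Hence $v^*(\emptyset)=0$.\qed

\section{Proof of Proposition~\ref{prop:static}}\label{appC}

We combine the weight rounding used for restricted shortest paths \cite{hassin} with the representation of a separation problem by linear constraints \cite{martin}. Put $\delta=\varepsilon/3$, so that $(1+\delta)^2\le1+\varepsilon$, and let $T=\lfloor n/\delta\rfloor+n$. Let $\mathcal D$ consist of the numbers $w_{\min}(1+\delta)^k$, $k=0,1,\dots$, up to the first one that is at least $\gamma$.

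For each arc $a=(u,v)$ and each $D\in\mathcal D$, put $\nu=w_a+(1+\delta)D$ and give every arc $a'$ the rounded weight $\hat w_{a'}=\lceil nw_{a'}/(\delta D)\rceil\ge1$. Form an acyclic digraph on $\mathcal B\times\{0,\dots,T\}$ with an arc from $(p,t)$ to $(q,t+\hat w_{a'})$ for each arc $a'=(p,q)$ of $G$ and each $t\le T-\hat w_{a'}$. Keep only the nodes reachable from $(v,0)$. Introduce a new variable $\pi(p,t)$ for each of them, and impose
\[
\pi(v,0)=0,\qquad
\pi(q,t+\hat w_{a'})\ge\pi(p,t)+b_{a'}-\nu z_{a'},\qquad
\pi(u,t)+b_a-\nu z_a\le0
\]
for all arcs of this digraph and all its nodes $(u,t)$. The total size is $O(m\,|\mathcal D|\,mT)$, as claimed. The least solution of the first two groups of constraints consists of the longest-path values from $(v,0)$. Hence the system for $(a,D)$ is solvable if and only if
\begin{equation}\label{eq:rounded}
b(C)\le\nu z(C)\quad\text{for every closed walk }C=\langle a,Q\rangle\text{ with }\hat w(Q)\le T.
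\end{equation}
Such a walk has $w(Q)\le T\delta D/n\le(1+\delta)D$, so $w(C)\le\nu$. Thus \eqref{eq:rounded} follows from \eqref{eq:cycle}, and the whole system is valid.

Now let $\xi\in\mathcal X$ extend to a solution. Take any simple directed cycle $C=\langle a,Q\rangle$, where $a$ is an arc of largest weight. Let $D$ be the smallest element of $\mathcal D$ with $D\ge w(Q)$. Then $D\le(1+\delta)w(Q)$ and $\hat w(Q)\le T$. For every arc $a'$ of $C$,
\[
\nu\le w_a+(1+\varepsilon)\big(w(C)-w_a\big)\le w_{a'}+(1+\varepsilon)\big(w(C)-w_{a'}\big),
\]
and so \eqref{eq:rounded} gives
\begin{equation}\label{eq:approx}
b(C)\le\Big(w_{a'}+(1+\varepsilon)\big(w(C)-w_{a'}\big)\Big)z(C).
\end{equation}
In particular, no cycle with $z(C)=0$ violates \eqref{eq:cycle}, so Lemma~\ref{lem:bal} provides balanced angles. They satisfy \eqref{eq:T2} by Step 2 of the proof of Theorem~\ref{thm:sep}.

Finally, consider a line $e$ treated in Step 1 of that proof, with its arc $a$, value $\mu$ and cycle $C$. Combining \eqref{eq:heavycycle} with \eqref{eq:approx} for $a'=a$ gives
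\[
\mu-w_a\le(1+\varepsilon)\big(w(C)-w_a\big)\le(1+\varepsilon)M_e^*.
\]
Therefore $|f_a-\theta(a)|=(\mu-w_a)z_a\le(1+\varepsilon)M_e^*z_a$. All other lines have $f_a=\theta(a)$.\qed

\begin{thebibliography}{99}

\bibitem{binato} S.~Binato, M.~V.~F. Pereira, and S.~Granville. A new Benders decomposition approach to solve power transmission network design problems. \emph{IEEE Transactions on Power Systems}, 16(2):235--240, 2001.

\bibitem{skolfield} J.~K. Skolfield, L.~M. Escobar, and A.~R. Escobedo. Derivation and generation of path-based valid inequalities for transmission expansion planning. \emph{Annals of Operations Research}, 312(2):1031--1049, 2022.

\bibitem{JE} B.~Jabbari-Marand and A.~R. Escobedo. Polynomial-time algorithms for setting tight big-M coefficients in transmission expansion planning with disconnected buses. arXiv:2609.09474, 2026.

\bibitem{tsam} P.~Tsamasphyrou, A.~Renaud, and P.~Carpentier. Transmission network planning under uncertainty with Benders decomposition. In \emph{Optimization: Proceedings of the 9th Belgian-French-German Conference}, pages 457--472. Springer, 2000.

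\bibitem{neumann} F.~Neumann and T.~Brown. Transmission expansion planning using cycle flows. arXiv:2004.08702, 2020.

\bibitem{kocuk} B.~Kocuk, H.~Jeon, S.~S. Dey, J.~Linderoth, J.~Luedtke, and X.~A. Sun. A cycle-based formulation and valid inequalities for DC power transmission problems with switching. \emph{Operations Research}, 64(4):922--938, 2016. Numbering as in arXiv:1412.6245.

\bibitem{JEfacets} B.~Jabbari-Marand and A.~R. Escobedo. Facet-defining inequalities for the angle-based DC optimal transmission switching formulation. arXiv:2602.00281, 2026.

\bibitem{pineda} S.~Pineda, J.~M. Morales, \'A.~Porras, and C.~Dom\'inguez. Tight big-Ms for optimal transmission switching. \emph{Electric Power Systems Research}, 234:110620, 2024.

\bibitem{fattahi} S.~Fattahi, J.~Lavaei, and A.~Atamt\"urk. A bound strengthening method for optimal transmission switching in power systems. arXiv:1711.10428, 2017.

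\bibitem{schneider} H.~Schneider and M.~H. Schneider. Max-balancing weighted directed graphs and matrix scaling. \emph{Mathematics of Operations Research}, 16(1):208--222, 1991.

\bibitem{young} N.~E. Young, R.~E. Tarjan, and J.~B. Orlin. Faster parametric shortest path and minimum-balance algorithms. \emph{Networks}, 21(2):205--221, 1991.

\bibitem{megiddo} N.~Megiddo. Combinatorial optimization with rational objective functions. \emph{Mathematics of Operations Research}, 4(4):414--424, 1979.

\bibitem{carr} R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms}, pages 106--115, 2000.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

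\bibitem{MTZ} C.~E. Miller, A.~W. Tucker, and R.~A. Zemlin. Integer programming formulation of traveling salesman problems. \emph{Journal of the ACM}, 7(4):326--329, 1960.

\bibitem{bodlaender} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM Journal on Computing}, 25(6):1305--1317, 1996.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{hassin} R.~Hassin. Approximation schemes for the restricted shortest path problem. \emph{Mathematics of Operations Research}, 17(1):36--42, 1992.

\bibitem{martin} R.~K. Martin. Using separation algorithms to generate mixed integer model reformulations. \emph{Operations Research Letters}, 10(3):119--128, 1991.

\end{thebibliography}
\end{document}
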